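# A short proof of the cubic bound for minimal cost-reliability ratio spanning trees and related problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Hsu, building on the theory of Hassin and Tamir, showed that a spanning tree of minimal cost-reliability ratio can be found with $O(q^3)$ arithmetic operations in a connected graph with $q$ edges. We give a short, self-contained proof. The logarithms of the edge probabilities are replaced by the partial sums of one rational sequence, and an ordinary parametric minimum spanning tree computation then finds an exact optimum. For a graph with $p$ vertices the bound is $O(q^2(p+\log q))$. The same argument maximizes a convex function of two quantities, each a sum of edge weights or a product of positive edge weights, provided that the function is nondecreasing in each product and that its values can be compared in constant time.

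*Keywords:* Spanning trees; Parametric optimization; Strongly polynomial algorithms

## 1. Introduction and notation

The study of the minimal cost-reliability ratio spanning tree (MCRRST) problem goes back to Chandrasekaran, Aneja and Nair [4]. Chandrasekaran and Tamir [5] solved it in polynomial time, and Hassin and Tamir [9] in strongly polynomial time, with $O(q^4)$ operations on a graph with $q$ edges. Chang and Hsu [6] lowered this to $O(q^3)$ and noted that their method also speeds up the algorithms of [9] for several other objectives. Their proof rests on the structure theorems of [9] for locally optimal trees. In this paper we replace that structure theory by one telescoping inequality. We obtain the bound $O(q^2(p+\log q))$, where $p$ is the number of vertices. This is always $O(q^3)$, and it is smaller on dense graphs.

Let $G=(V,E)$ be a connected loopless graph with $p\ge2$ vertices and edges $e_1,\dots,e_q$. Edge $e_i$ has a rational cost $a_i\ge 0$ and a rational probability $b_i>0$. We identify a spanning tree $T$ with its edge set and write
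$$c(T)=\sum_{e_i\in T}a_i,\qquad r(T)=\prod_{e_i\in T}b_i,\qquad w(T)=\frac{c(T)}{r(T)}.$$
The MCRRST problem asks for a spanning tree minimizing $w$, and we call such a tree *optimal*. As in [6, 9], running time counts arithmetic operations and comparisons on rational numbers. We make no assumption of general position.

## 2. Previous work

Two approaches to the problem are relevant here. The first looks for an optimal tree among the minimum spanning trees for the weights $a_i-\lambda\log b_i$, as $\lambda$ varies. This is an instance of the standard parametric method for bicriterion problems (see [2, 7, 10]). Its combinatorics is easy, because each $\lambda$ puts the edges in a linear order. However, it needs exact comparisons between expressions containing logarithms, and so it does not directly give a strongly polynomial bound. The algorithm of [5], for example, depends on a special procedure for comparing powers.

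The second approach, due to Hassin and Tamir [9], uses the fact that the effect of a single edge exchange on $w$ can be tested rationally once the cost of the tree is known. The improving exchanges form a directed graph on $E$, which depends on that cost and need not be an order. Hassin and Tamir prove that each such directed graph admits at most one locally optimal tree, and they characterize its edges by $q$ connectivity tests. Chang and Hsu [6] maintain the directed graph and the test results as the cost passes through $O(q^2)$ classes, spending $O(q)$ time per class and resolving coincidences by perturbation.

We take the single-exchange inequality from the second approach and use it to carry out the first with rational weights. Only two standard facts about trees are needed.

One is the *cycle rule*. Given a linear order on $E$, Kruskal's greedy algorithm rejects an edge exactly when it is the last edge of some cycle. We call the remaining edges the *greedy tree* of the order. If the order is by nondecreasing weight, the greedy tree is a minimum spanning tree.

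The other is the graphic case of Brualdi's exchange property [1]. We include the usual proof.

**Lemma 1.** *For any spanning trees $T^*$ and $T$, the edges $e_i\in T^*\setminus T$ can be paired bijectively with the edges $e_j\in T\setminus T^*$ so that $T^*-e_i+e_j$ is a spanning tree for every pair.*

**Proof.** Let $S\subseteq T^*\setminus T$. The forest $T^*\setminus S$ has $|S|+1$ components, so at least $|S|$ edges of $T$ join different components. Each such edge $e_j$ lies outside $T^*$. The path in $T^*$ between its ends contains some $e_i\in S$, and then $T^*-e_i+e_j$ is a spanning tree. Since $|T^*\setminus T|=|T\setminus T^*|$, Hall's marriage theorem gives the pairing. ∎

## 3. Our algorithm

The only property of the logarithm that we need is $\log y-\log x<(y-x)/x$ for $y\ne x$, and we need it only when $x$ and $y$ are among the given probabilities. On a finite set, rational numbers with this property are easy to write down. Number the edges so that $b_1\le\dots\le b_q$, and put
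$$\beta_1=0,\qquad \beta_{k+1}=\beta_k+\frac{b_{k+1}-b_k}{m_k},\quad\text{where } m_k=\frac{b_k+b_{k+1}}2. \tag{1}$$
This is the midpoint rule for $\int dt/t$. Its accuracy may be poor and plays no part in the proof.

**Lemma 2.** *For all $i$ and $j$ we have $\beta_j-\beta_i\le (b_j-b_i)/b_i$, with equality if and only if $b_i=b_j$.*

**Proof.** If $i<j$, then $\beta_j-\beta_i=\sum_{k=i}^{j-1}(b_{k+1}-b_k)/m_k$, and every nonzero term is positive and has $m_k>b_i$. If $j<i$, then $\beta_j-\beta_i=\sum_{k=j}^{i-1}(b_k-b_{k+1})/m_k$, and every nonzero term is negative and has $m_k<b_i$. In both cases, replacing $m_k$ by $b_i$ strictly increases every nonzero term, and the new sum telescopes to $(b_j-b_i)/b_i$. There is a nonzero term exactly when $b_i\neq b_j$. ∎

**Theorem 1.** *Let $T^*$ be an optimal tree and let $\lambda^*=c(T^*)$. Then every minimum spanning tree $T$ for the weights $a_i-\lambda^*\beta_i$ is optimal.*

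**Proof.** Pair the edges as in Lemma 1. For each pair, $w(T^*-e_i+e_j)\ge w(T^*)$ says that $\lambda^*+a_j-a_i\ge\lambda^*b_j/b_i$. Together with Lemma 2, this gives
$$a_j-a_i\ \ge\ \lambda^*\,\frac{b_j-b_i}{b_i}\ \ge\ \lambda^*(\beta_j-\beta_i). \tag{2}$$
Thus $e_j$ weighs at least as much as $e_i$. But $T$ weighs no more than $T^*$, so equality holds throughout (2) for every pair.

If $\lambda^*>0$, Lemma 2 gives $b_j=b_i$, and hence $a_j=a_i$, for every pair. Therefore $w(T)=w(T^*)$. If $\lambda^*=0$, then again $a_j=a_i$ for every pair, so $c(T)=0$ and $w(T)=0$. ∎

We do not know $\lambda^*$, so we list a minimum spanning tree for every $\lambda$. This is done by the familiar sweep over the points where two edge weights cross (cf. [3, 7]), written here so that simultaneous crossings need no separate treatment. The input is a pair of arbitrary rationals $(\alpha_i,\beta_i)$ for each edge, and the weight of $e_i$ at $\lambda$ is $\alpha_i-\lambda\beta_i$.

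**Algorithm 1**

*Step 1.* For all $i,j$ with $\beta_j>\beta_i$, compute $d_{ij}=(\alpha_j-\alpha_i)/(\beta_j-\beta_i)$, the point beyond which $e_j$ is lighter than $e_i$. Sort these numbers, and let $\lambda_1<\dots<\lambda_s$ be their distinct values. Let $F_k=\{e_j : d_{ij}=\lambda_k\text{ for some } i\}$.

*Step 2.* Choose $\mu_0<\lambda_1<\mu_1<\dots<\lambda_s<\mu_s$, using $\lambda_1-1$, the midpoints, and $\lambda_s+1$. (If $s=0$, take $\mu_0=0$.) By *order $k$* we mean the order of the edges by weight at $\mu_k$, with ties broken by index. Compute the greedy tree $T_0$ of order $0$.

*Step 3.* For $k=1,\dots,s$, start from $T_{k-1}$ and take the edges of $F_k$ one at a time. If the edge is not in the current tree, add it, and delete the edge of the resulting cycle that is last in order $k$. Call the final tree $T_k$.

**Lemma 3.** *Algorithm 1 takes $O(q^2(p+\log q))$ time. For every real $\lambda$, one of its $O(q^2)$ trees is a minimum spanning tree at $\lambda$.*

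**Proof.** We show by induction that $T_k$ is the greedy tree of order $k$. An edge outside $T_{k-1}$ is last on some cycle in order $k-1$. Unless it belongs to $F_k$, it overtakes no edge at $\lambda_k$, so it is still last on that cycle in order $k$. Hence the greedy tree of order $k$ lies in $T_{k-1}\cup F_k$, and each of its edges is in the current tree at some moment of round $k$. By the cycle rule none of them is deleted in that round, so they form $T_k$.

The order of the weights is constant on the interval $(\lambda_k,\lambda_{k+1})$, where $\lambda_0=-\infty$ and $\lambda_{s+1}=\infty$. So $T_k$ is a minimum spanning tree on this interval and, by continuity, at its finite endpoints.

Steps 1 and 2 take $O(q^2\log q)$ time. Step 3 handles $\sum_k|F_k|\le\binom q2$ edges. Each takes $O(p)$ time, since we need only find one path in the current tree and evaluate the weights on one cycle. ∎

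The MCRRST problem is now solved as follows.

**Algorithm 2**

*Step 1.* Sort the probabilities and compute the $\beta_i$ from (1).

*Step 2.* Run Algorithm 1 on the pairs $(a_i,\beta_i)$.

*Step 3.* Output a tree $T_k$ for which $w(T_k)$ is least.

**Theorem 2.** *Algorithm 2 solves the MCRRST problem in $O(q^2(p+\log q))$ time, and hence in $O(q^3)$ time. It is strongly polynomial.*

**Proof.** By Lemma 3, some $T_k$ is a minimum spanning tree at $\lambda^*$, and by Theorem 1 this tree is optimal. Step 1 takes $O(q\log q)$ time, Step 2 is bounded by Lemma 3, and Step 3 takes $O(p)$ time per tree. The cubic bound follows from $p\le q+1$.

Each $\beta_i$, $c(T_k)$ and $r(T_k)$ is a sum or product of at most $q$ rationals whose lengths are linear in the input length. These numbers and their partial sums and products therefore have polynomial length. Every other rational we compute comes from them and the input by a bounded number of operations. ∎

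Theorem 1 allows Algorithm 1 to be replaced by any algorithm for linear parametric minimum spanning trees, such as the faster one of [8]. We chose the sweep for its short proof.

We turn finally to the related problems of [6, 9]. Let $X(T)$ be either $\sum_{e_i\in T}a_i$ or $\prod_{e_i\in T}a_i$, and let $Y(T)$ be either $\sum_{e_i\in T}b_i$ or $\prod_{e_i\in T}b_i$. The terms of a sum may now be arbitrary rationals, while the factors of a product must be positive rationals. For two sums, the next theorem is the standard parametric method [7, 10]. Lemma 2 extends it to products.

**Theorem 3.** *In $O(q^2(p+\log q))$ time one can list $O(q^2)$ spanning trees, together with their values of $X$ and $Y$, that have the following property. For every convex $g:\mathbb R^2\to\mathbb R$ that is nondecreasing in each argument given by a product, some listed tree maximizes $g(X(T),Y(T))$ over all spanning trees.*

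**Proof.** If $X$ is a sum, put $\alpha_i=a_i$. If it is a product, obtain the $\alpha_i$ by applying (1) to the $a_i$ in their sorted order. Define the $\beta_i$ from $Y$ in the same way. Run Algorithm 1 on $(\alpha_i,\beta_i)$ and on $(-\alpha_i,\beta_i)$, and evaluate $X$ and $Y$ on all the trees. By Lemma 3, this takes the stated time.

For all real $\sigma$ and $\tau$, some listed tree maximizes $\sum_{e_i\in T}(\sigma\alpha_i+\tau\beta_i)$. For $\sigma\ne0$ this is Lemma 3 with $\lambda=\tau/|\sigma|$. The case $\sigma=0$ follows by continuity, because the list is finite.

Let $T^*$ maximize $g$, let $(X^*,Y^*)=(X(T^*),Y(T^*))$, and let $(u,v)$ be a subgradient of $g$ at this point. By monotonicity, $u\ge0$ if $X$ is a product and $v\ge0$ if $Y$ is a product. Put
$$\Delta(T)=u\,(X(T)-X^*)+v\,(Y(T)-Y^*).$$
Since $g(X(T),Y(T))\ge g(X^*,Y^*)+\Delta(T)$, every tree has $\Delta(T)\le0$, and a tree with $\Delta(T)=0$ maximizes $g$.

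Let $\sigma=u$ if $X$ is a sum and $\sigma=uX^*$ if it is a product. Define $\tau$ from $v$ and $Y$ likewise. For any spanning tree $T'=T^*-e_i+e_j$ we have
$$\sigma(\alpha_j-\alpha_i)\le u\,(X(T')-X^*),\qquad \tau(\beta_j-\beta_i)\le v\,(Y(T')-Y^*). \tag{3}$$
Each inequality is an identity for a sum and follows from Lemma 2 for a product. The two left sides thus add up to at most $\Delta(T')\le0$.

Now take a listed tree $T$ maximizing $\sum_{e_i\in T}(\sigma\alpha_i+\tau\beta_i)$, and pair the edges as in Lemma 1. Summed over all pairs, the left sides of (3) have a nonnegative total. Hence that total is zero, and both inequalities in (3) are equalities for every pair. It follows that
$$u\,(X(T)-X^*)=\sum_{\text{pairs}}\sigma(\alpha_j-\alpha_i).$$
Indeed, this is immediate if $X$ is a sum or $u=0$. Otherwise Lemma 2 forces $a_j=a_i$ in every pair, and both sides vanish. Adding the corresponding identity for $Y$ gives $\Delta(T)=0$. ∎

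A maximizer is selected from the list with $O(q^2)$ comparisons of values of $g$. For two sums, no monotonicity is required, so the theorem covers the general problem with strictly convex $g$ stated in [6]. Taking $g(x,y)=x^2+y^2$ or $g(x,y)=x+y$ gives the following.

**Corollary 1.** *For rational data, with positive factors in every product, each of*
$$\Big(\sum_{e_i\in T}a_i\Big)^2+\Big(\sum_{e_i\in T}b_i\Big)^2,\qquad \sum_{e_i\in T}a_i+\prod_{e_i\in T}b_i,\qquad \prod_{e_i\in T}a_i+\prod_{e_i\in T}b_i$$
*can be maximized over the spanning trees of $G$ in $O(q^2(p+\log q))$ time, and hence in $O(q^3)$ time.*
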